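# Two-way Walk-stitching: Sparse Positive Graph Features for Walks of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-stitching, the technique behind GRFs++, estimates a graph kernel by a product of sparse random matrices. We determine, up to a quasi-polynomial gap, how many nonnegative factors such a product needs. Take any absorbing random walk on a weighted directed graph with $N$ nodes and $M$ edges, and fix an error in total variation. We prove that $k^{O(\log^2k)}$ stochastic factors, with $k^{O(\log^2k)}MN^{1/k}$ nonzero entries in total, approximate the walk's endpoint distribution from every starting node. At least $k$ factors are necessary.

The bounds do not depend on the length of the walk or on the edge weights. Thus constantly many factors suffice at size $O(MN^\delta)$, and $2^{O((\log\log N)^3)}$ factors suffice at size $M\cdot2^{O((\log\log N)^3)}$. The estimator can be made unbiased. On undirected graphs, the approximation theorem extends to all kernels with nonnegative coefficients, including the diffusion kernel at every time. Our construction stops walks according to what their position reveals about their origin, and recursively cuts each piece in reversed time.

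## 1 Introduction & Related Work

Graph Random Features (GRFs) estimate a kernel on the nodes of a graph by a product of two sparse matrices built from random walks (Choromanski, 2023; Reid et al., 2024). They work well for local kernels. For long-range kernels, walks from two related nodes rarely meet, and most kernel values are estimated by zero.

Choromanski, Dubey, Sehanobish and Reid (2025) address this with GRFs++. Their estimator has $2l$ factors, so it combines short walks into long ones, and it allows general distributions of walk lengths. Their work raises a basic question:

> Can a bounded number of sparse nonnegative factors capture arbitrarily long walks on every graph? If so, how many are needed?

We answer the first question positively and nearly settle the second. We call the number of factors the *degree*, and their total number of nonzero entries the *size*. Fix an $\ell_1$ error of at most $1/4$ per row. Let $d(k)$ be the least degree at which size $O_k(MN^{1/k})$ suffices for all absorbing walks. We prove

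$$k\le d(k)\le k^{O(\log^2k)}\qquad(k\ge2).$$

Our guarantee controls the product of the kernel with every bounded vector, at every node. The factors can be taken stochastic, so they also sample an approximate endpoint from any node with one table lookup per factor. We bound size and degree only. We do not prove a fast preprocessing bound.

**Earlier representations.** Storing the kernel takes size $N^2$, while following the walk takes degree proportional to its length. Streaming and parallel algorithms concatenate short walks (Das Sarma et al., 2011; Łącki et al., 2020), with resources that grow with the length.

Spectral sparsifiers of walk matrices have nearly linear size (Cheng et al., 2015; Ahmadinejad et al., 2023), but do not preserve rows in $\ell_1$. Fast solvers apply walk kernels accurately (Orecchia et al., 2012; Cohen et al., 2017), but use subtraction and a growing number of sequential steps. We know of no published constant-degree nonnegative representation of size $MN^\delta$ for general graphs.

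**Shortcuts.** The closest combinatorial question is Thorup's (1992) conjecture that few shortcut edges make every digraph shallow. Hesse (2003) refuted it, and Bernstein et al. (2025) proposed allowing auxiliary vertices. Bernstein et al. (2026) refuted that version too: on some digraphs, $O(M^{1+\delta})$ added edges leave diameter at least $N^{1/56-O(\delta)}$.

An exact nonnegative factorization of a PageRank kernel is such a shortcut. Exact factorizations of almost linear size can therefore require polynomial degree. Our theorem shows that any fixed error in total variation brings the degree down to a constant.

**Tools taken from elsewhere.** Our termination rule is the divisible sandpile (Levine and Peres, 2009), used as a stopping rule in the manner of Lovász and Winkler (1995). Our hashing is a weighted form of MinHash (Broder, 1997), and its entropy bound follows the argument of Li and El Gamal (2018). We also use the pinning idea of Montanari (2008) and Raghavendra and Tan (2012), and a variance calculation akin to soft covering (Wyner, 1975). The doubly exponential scales are inspired by emulators and hopsets (Thorup and Zwick, 2006; Elkin and Neiman, 2016). The new ingredient is a recursion that combines these tools while alternating the direction of time.

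The remaining sections are as follows:

1. Sec. 2 develops the two-way stitching mechanism.
2. Sec. 3 states its guarantees and the lower bound.
3. Sec. 4 concludes, and Appendix A contains all proofs.

## 2 Two-way walk-stitching

### 2.1 Preliminaries: kernels, flows and plans

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the entrywise $\ell_1$ norm. We write $H$ for entropy and $I$ for mutual information.

**Kernels.** Let $\mathbf P$ be a stochastic $N\times N$ matrix with $M$ nonzero entries. It is *absorbing* if its walk reaches an absorbing state almost surely from every state. Its kernel $\mathbf K(x,y)$ is the probability that the walk from $x$ is absorbed at $y$.

For example, for any walk matrix $\mathbf P$, the regularized Laplacian kernel $(1-\gamma)^p(\mathbf I-\gamma\mathbf P)^{-p}$ arises from an absorbing walk on $p+1$ copies of the graph. The case $p=1$ is personalized PageRank.

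**Flows.** A *flow* is a finite digraph with positive edge values $f(e)$. Its nodes are sources, which have no incoming edges; sinks, which have no outgoing edges; and inner nodes, where inflow equals outflow. Every node must lie on a source-to-sink walk with at least one edge.

Let $f(v)$ be the outflow of $v$ and $\deg(v)$ its number of outgoing edges. The *matrix of the flow* is

$$\mathbf J(x,y)=\sum_{\text{walks from }x\text{ to }y}\frac{\prod_{\text{edges }e}f(e)}{\prod_{\text{inner visits }v}f(v)}.$$

Equivalently, $\mathbf J(x,y)=\rho(x)\mathbf K(x,y)$, where $\rho(x)=f(x)$ and $\mathbf K$ is the kernel of $\mathbf P(u,v)=f(u,v)/f(u)$.

Reversing all edges gives a flow with matrix $\mathbf J^\top$. In particular, the column sums of $\mathbf J$ are the inflows of the sinks. Any absorbing walk with an initial measure defines a flow: attach a source to each starting state, and take expected traversal counts before absorption.

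**Plans.** A *plan* for $\mathbf J$ is an exact nonnegative factorization $\mathbf J=\mathbf F_1\cdots\mathbf F_d$, together with a number $p_e\in[0,1]$ for every positive entry $e$ of every factor. Its *width* is the largest dimension of a factor. Its *load* is the largest sum of the $p_e$ within one factor.

To obtain a *sample*, choose any positive numbers $p'_e\in[p_e,1]$. Keep each entry independently with probability $p'_e$, divide the kept entries by $p'_e$, and multiply the resulting factors. Every sample $\widehat{\mathbf J}$ is nonnegative and unbiased. Our guarantees hold for all choices of $p'_e$, so raising the $p_e$ preserves them.

Plans can be transposed, and inserting a positive diagonal matrix and its inverse between factors does not change $\widehat{\mathbf J}$. Hence every plan has a *stochastic form*

$$\mathbf J=\operatorname{diag}(g_0)\mathbf Q_1\cdots\mathbf Q_d,\qquad \mathbf Q_j=\operatorname{diag}(g_{j-1})^{-1}\mathbf F_j\operatorname{diag}(g_j).$$

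Here $g_j=\mathbf F_{j+1}\cdots\mathbf F_d\mathbf 1$, and indices where $g_j$ vanishes are deleted.

### 2.2 From GRFs++ to two-way stitching

Up to normalization, GRFs++ estimates a diffusion kernel by multiplying independent, nonnegative, unbiased estimates of one of its roots. No distribution of walk lengths makes this accurate at subquadratic size on all graphs.

**Proposition 2.1 (Equal time steps do not suffice).** There is a weighted star with $N$ leaves, with self-loops, and a stochastic diffusion kernel $\mathbf K$ with the following property. Fix $d$, and let $\mathbf X_1,\dots,\mathbf X_d$ be independent and nonnegative with mean $\mathbf K^{1/d}$. If $\mathbb E\|\mathbf X_1\cdots\mathbf X_d-\mathbf K\|\le N/4$, then the expected size is $\Omega(N^2)$.

We therefore let the cut points depend on where the walk is. This takes three ingredients.

#### 2.2.1 Sampling a stitched product

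**Lemma 2.2 (Variance of a sampled product).** Let $\mathbf Q=\mathbf Q_1\cdots\mathbf Q_s$ have stochastic factors and width $w$. Let $\mu$ be a measure on its rows, and put $\mu_j=\mu\mathbf Q_1\cdots\mathbf Q_j$. Suppose that entry $(z,z')$ of $\mathbf Q_j$ is kept with probability at least

$$\min\{1,(\mu_{j-1}(z)+s)\mathbf Q_j(z,z')\}.$$

This requirement adds at most $\|\mu\|+sw$ to the load. If row vectors $f_i$ and column vectors $g_i$ satisfy $0\le f_i\le a_i\mu$, $0\le g_i\le\beta_i$ and $\sum_if_i\mathbf Qg_i\le1$, then

$$\sum_i\mathbb E\,|f_i(\widehat{\mathbf Q}-\mathbf Q)g_i|\le\Big(2s\sum_ia_i\beta_i\Big)^{1/2}.$$

#### 2.2.2 Going beyond length-based termination

**Lemma 2.3 (Filling rule).** Take a flow, a nonzero measure $\pi$ on its non-sink nodes, and $\theta>0$. The walk started from $\pi$ has a stopping rule whose transition matrix $\mathbf S$ satisfies:

1. $\mathbf S\mathbf K=\mathbf K$ on $\operatorname{supp}\pi$.
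2. $(\pi\mathbf S)(w)\le\theta\deg(w)$ for every non-sink $w$.
3. $\operatorname{diag}(\pi)\mathbf S$ is the matrix of a flow with at most three times as many nodes, and at most $2|\operatorname{supp}\pi|+2\|\pi\|/\theta$ edges.

#### 2.2.3 Grouping nodes by the origins of their walkers

Let $X$ and $V$ each take at most $e^L$ values. They will be the origin and the current position of a walker. Write $\nu_v$ for the law of $X$ given $V=v$. Let $X^t$ consist of $t$ conditionally independent draws from $\nu_V$.

**Lemma 2.4 (Hashing).** For every integer $n\ge1$ there is a random map $C_n$, independent of these variables, with $C_n(v)\sim\nu_v^{\otimes n}$ for each $v$, such that for all $t\ge1$

$$\mathbb E\,I(X;V\mid C_n)\le\frac Ln,\qquad \mathbb E\,H(C_n\mid X^t)\le\frac{nL}t+\log(2+2nL).$$

Here $C_n$ stands for $C_n(V)$, and the expectations are over the map.

#### 2.2.4 Putting it all together

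Fix an integer $h\ge2$, and let $\varepsilon_h$ be the reciprocal of a positive integer. Put

$$k=2^h,\qquad \varepsilon_{\ell-1}=\frac{\varepsilon_\ell}{80k^3},\qquad q=\frac{k}{\varepsilon_0},\qquad r=q^2.$$

Take any $b\ge\log(4qk)$, and set

$$L=kb,\qquad G_\ell=\exp\big((b+1)(2+2^\ell)\big).$$

Note that $G_{\ell-1}=e^{b+1}\sqrt{G_\ell}$.

**Algorithm 1 (Two-way stitching at level $\ell\le h$).**

*Input:* a flow with $M$ edges and at most $e^L/3^\ell$ nodes, scaled so that $\|\mathbf J\|=1$.

If $\ell=0$, return the single factor $\mathbf J$. Otherwise let $\mathbf A_0$ be the sources-by-nodes matrix with $\mathbf A_0(x,x)=\rho(x)$ and zeros elsewhere. Run the following stage for $j=0,\dots,r-1$.

1. **Prune.** Obtain $\mathbf A_j^\circ$ from $\mathbf A_j$ by zeroing the sink columns, and then all *thin* entries, those with $\mathbf A_j(x,v)\le\rho(x)/G_\ell$. Put $u_j=\|\mathbf A_j^\circ\|$. If $u_j=0$, take $\mathbf S_{j+1}=\mathbf I$ and $n_j=1$, and go to step 6. Otherwise let $(X,V)$ have law $\mathbf A_j^\circ/u_j$, and let $\pi$ be the law of $V$.

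2. **Hash.** Fix outcomes of the maps in Lemma 2.4 such that
$$H(C_1\mid X^k)\le3b,\qquad H(C_q\mid X^{kq})\le9b,\qquad I(X;V\mid C_q)\le3L/q.\tag{1}$$
The values of $Z=(C_1,C_q)$ partition $\operatorname{supp}\pi$ into *cells*. Call a cell *large* if it has more than $\sqrt{G_\ell}$ nodes, and *small* otherwise.

3. **Split.** Let $\bar\nu_z$ be the law of $X$ given $Z=z$. Write $\nu_v=\nu_v^-+\nu_v^+$, where $\nu_v^+$ is the restriction of $\nu_v$ to those $x$ with $\nu_v(x)>e^{b+1}\bar\nu_{Z(v)}(x)$. Call $v$ *regular* if $\|\nu_v^+\|\le9k/q$.

4. **Group.** Choose a case in which the *active* nodes have $\pi$-mass at least $1/3$.
   - Case I: the regular nodes in large cells are active. Put $C=C_1$ and $n_j=1$.
   - Case II: the regular nodes in small cells are active. Put $C=Z$ and $n_j=q$.

5. **Fill.** For each value $c$, let $\pi_c$ be the restriction of $\pi$ to the active nodes with $C=c$. Apply Lemma 2.3 to each nonzero $\pi_c$, with $\theta=e^{-84b}/M$. This gives flows with matrices $\mathbf J_c$, and defines the active rows of $\mathbf S_{j+1}$. All other rows are those of the identity.

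6. **Reverse and recurse.** Run level $\ell-1$ on the reversal of each of these flows. Transpose the resulting plans, put them in stochastic form, and place them side by side. Add identity factors, kept with probability one, for all inactive nodes. This is a plan for $\mathbf S_{j+1}$. Put $\mathbf A_{j+1}=\mathbf A_j^\circ\mathbf S_{j+1}$.

*Output:* $\mathbf J=\mathbf A_0\mathbf S_1\cdots\mathbf S_r\mathbf K$, with each $\mathbf S_j$ replaced by its plan and $\mathbf A_0$ absorbed into the first factor. The sink rows of $\mathbf K$ are kept with probability one.

The pruning only guides the choice of the $\mathbf S_j$. The output factorization is exact, because $\mathbf S_j\mathbf K=\mathbf K$. Appendices A.5 and A.6 show that the choices in steps 2 and 4 exist, and set the remaining keep-probabilities using Lemma 2.2.

## 3 Theoretical analysis

For a nonnegative matrix $\mathbf B$ with row sums at most one, define

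$$\kappa(\mathbf B)=\sum_y\max_v\mathbf B(v,y).$$

If $\mathbf B$ sorts the sinks into $G$ classes, then $\kappa(\mathbf B)=G$. The next lemma says that each level of the recursion essentially squares the number of classes that a plan resolves.

**Lemma 3.1 (Accuracy of level $\ell$).** Let $d_0=1$ and $d_\ell=rd_{\ell-1}+1$. Algorithm 1 at level $\ell$ yields a plan of degree $d_\ell$, width at most $Me^{85b\ell}$, and load at most $(\ell+1)d_hMe^{85b\ell+6b}$. Every sample satisfies

$$\mathbb E\|(\widehat{\mathbf J}-\mathbf J)\mathbf B\|\le\varepsilon_\ell\|\mathbf J\|\qquad\text{whenever }\kappa(\mathbf B)\le G_\ell.$$

Our main result follows. For $\delta,\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $c_0$, put

$$\Gamma=\exp\Big(c_0\log\tfrac1\delta\,\big(\log^2\tfrac1\delta+\log\tfrac1\varepsilon\big)\Big).$$

**Theorem 3.2 (Bounded degree for walks of any length).** Let $\mathbf K$ be the kernel of any absorbing walk with $N$ states and $M$ transitions.

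**(a)** There are $d\le\Gamma$ rectangular stochastic matrices, of total size at most $\Gamma MN^\delta$, such that

$$\max_x\|(\mathbf X_1\cdots\mathbf X_d-\mathbf K)(x,\cdot)\|\le\varepsilon.$$

**(b)** There are $d\le\Gamma$ independent random nonnegative matrices, of expected total size at most $\Gamma MN^\delta$, whose product $\widehat{\mathbf K}$ satisfies

$$\mathbb E\widehat{\mathbf K}=\mathbf K,\qquad\max_x\mathbb E\|(\widehat{\mathbf K}-\mathbf K)(x,\cdot)\|\le\varepsilon.$$

The parameters may depend on $N$. For fixed $\varepsilon$, taking $\delta=1/\log N$ gives degree $2^{O((\log\log N)^3)}$ and size $M\cdot2^{O((\log\log N)^3)}$.

**Corollary 3.3 (Kernels with nonnegative coefficients).** Let $\mathbf P$ be the walk matrix of a connected undirected graph with edge weights at least one and total weighted degree $\Omega\ge2$. Let $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Then Theorem 3.2(a) holds for $\mathbf K_\alpha=\sum_i\alpha_i\mathbf P^i$, with the size multiplied by $(\log 2\Omega)^{O(1)}$. The bounds do not depend on $\alpha$.

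This covers $e^{-t(\mathbf I-\mathbf P)}$ and $\mathbf P^t$ for all $t$. The symmetrically normalized kernels used with GRFs are diagonal conjugates of these matrices. The corollary changes the length distribution slightly, so we do not claim unbiasedness for it.

**Theorem 3.4 (Lower bound).** There are $6$-regular graphs with $N\to\infty$, and times $t=\Theta(\log N)$, such that the following holds for every fixed $d$. If nonnegative matrices of any dimensions satisfy

$$\|\mathbf X_1\cdots\mathbf X_d-e^{-t(\mathbf I-\mathbf P)}\|\le N/2,$$

then their total size is at least $N^{1+1/d-o(1)}$.

The proof of Corollary 3.3 approximates this kernel by an absorbing walk with $N(\log N)^{O(1)}$ transitions, so $d(k)\ge k$. The case $d=2$ shows that regular GRFs with nonnegative features need size $N^{3/2-o(1)}$. The exponent $1+1/d$ is classical for the exact computation of Sylvester matrices by OR-circuits (Jukna and Sergeev, 2013). Theorem 3.4 obtains it under constant error.

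### 3.1 Why reversing time helps

Suppose that only $G$ classes of endpoints must be distinguished. Once the walkers from one source have spread over $G$ nodes, a few samples per node finish the job. Every unfinished source therefore occupies at most $G$ nodes, and so does every hash group.

Such a group contains at most $\sqrt G$ large cells, while each small cell contains at most $\sqrt G$ nodes. In either case, one stage has to distinguish only about $\sqrt G$ kinds of *starting points*. In reversed time, this is the original problem with about $\sqrt G$ classes of *endpoints*.

Each stage either absorbs many walkers or makes them forget a definite amount of information about their origins. This bounds the number of stages, however many steps each stage takes.

## 4 Conclusion

Every absorbing walk has a stitched approximation of constant degree and size $O(MN^\delta)$. The necessary degree lies between linear and quasi-polynomial in $1/\delta$. Our argument leaves open whether it is polynomial.

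The construction handles dense intermediate matrices and has large constants. It establishes what walk-stitching can represent, and a practical implementation would need further ideas.

## References

- Ahmadinejad, Peebles, Pyne, Sidford, Vadhan (2023). Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541.
- Bernstein et al. (2025). Reviving Thorup's shortcut conjecture. arXiv:2510.24954.
- Bernstein, Fleischmann, Haeupler, Hoppenworth, Saranurak (2026). Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043.
- Broder (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- Cheng, Cheng, Liu, Peng, Teng (2015). Efficient sampling for Gaussian graphical models via spectral sparsification. *COLT*.
- Choromanski (2023). Taming graph kernels with random features. arXiv:2305.00156.
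- Choromanski, Dubey, Sehanobish, Reid (2025). Computationally-efficient graph modeling with refined graph random features. arXiv:2510.07716.
- Cohen et al. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755.
- Das Sarma, Gollapudi, Panigrahy (2011). Estimating PageRank on graph streams. *J. ACM*.
- Elkin, Neiman (2016). Hopsets with constant hopbound, and applications to approximate shortest paths. *FOCS*.
- Hesse (2003). Directed graphs requiring large numbers of shortcuts. *SODA*.
- Jukna, Sergeev (2013). Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*
- Łącki, Mitrović, Onak, Sankowski (2020). Walking randomly, massively, and efficiently. arXiv:1907.05391.
- Levine, Peres (2009). Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*.
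- Li, El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Lovász, Winkler (1995). Efficient stopping rules for Markov chains. *STOC*.
- Lubetzky, Peres (2016). Cutoff on all Ramanujan graphs. *GAFA*.
- Lubotzky, Phillips, Sarnak (1988). Ramanujan graphs. *Combinatorica*.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Orecchia, Sachdeva, Vishnoi (2012). Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. arXiv:1111.1491.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Reid, Choromanski, Berger, Weller (2024). General graph random features. *ICLR*.
- Thorup (1992). On shortcutting digraphs. *WG*.
- Thorup, Zwick (2006). Spanners and emulators with sublinear distance errors. *SODA*.
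- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

## A Appendix

### A.1 Proof of Proposition 2.1

Give the edges of the star weight one, and give each leaf a loop of weight $N-1$. Let $\mathbf K=e^{-N(\mathbf I-\mathbf P)}$.

Let $\mathbf Y\le\mathbf X_1\cdots\mathbf X_d$ be the contribution of the index sequences that consist of leaves and change exactly once. Its support consists of off-diagonal leaf pairs that lie in the support of some $\mathbf X_j$.

The continuous-time walk leaves a leaf at rate $1/N$ and leaves the center at rate one. With probability $e^{-1}-o(1)$, it visits the center exactly once, moves to a different leaf, and is at a leaf at all times $jN/d$. Hence $\mathbb E\|\mathbf Y\|\ge(e^{-1}-o(1))N$.

By symmetry, each off-diagonal leaf entry of $\mathbf K$ is at most $1/(N-1)$. The expected error is therefore at least

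$$(e^{-1}-o(1))N-\mathbb E[\text{size}]/(N-1).$$

Since $e^{-1}>1/4$, the claim follows. ∎

### A.2 Proof of Lemma 2.2

The load bound follows by summing the required probabilities over one factor.

Fix $i$ and drop it from the notation. Sampling multiplies entry $e$ by $1+\zeta_e$, where the $\zeta_e$ are independent and centered. A keep-probability of at least $\min(1,\lambda)$ gives $\operatorname{Var}\zeta_e\le1/\lambda$.

Expand $f\mathbf Qg$ as a sum over paths through the factors. For a set $T$ of entries from distinct factors, let $\omega(T)$ be the total weight of the paths containing $T$. The products $\prod_{e\in T}\zeta_e$ are orthogonal, so

$$\operatorname{Var}(f\widehat{\mathbf Q}g)=\sum_{T\ne\emptyset}\omega(T)^2\prod_{e\in T}\operatorname{Var}\zeta_e.$$

Let the first entry of $T$ be $(z,z')$, in factor $j$, and write $Q_e$ for the value of entry $e$. Products of stochastic matrices have entries at most one. Thus, whenever $\omega(T)>0$,

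$$\omega(T)\le a\beta\,\mu_{j-1}(z)\prod_{e\in T}Q_e,\qquad \prod_{e\in T}\operatorname{Var}\zeta_e\le\frac{s^{1-|T|}}{\mu_{j-1}(z)\prod_{e\in T}Q_e}.$$

It follows that

$$\operatorname{Var}(f\widehat{\mathbf Q}g)\le a\beta\,(f\mathbf Qg)\sum_{t=1}^s\binom st s^{1-t}\le2s\,a\beta\,(f\mathbf Qg).$$

Take square roots, sum over $i$, and apply Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 2.3

For a row vector $o\ge0$ that vanishes on the sinks, put $\sigma=\pi+o\mathbf P-o$. Minimize $\|o\|$ subject to $\sigma(w)\le\theta\deg(w)$ at every non-sink. The expected visit counts of the walk from $\pi$ are feasible, so a minimizer exists.

If $o(w)>0$, then $\sigma(w)=\theta\deg(w)$. Otherwise we could decrease $o(w)$ slightly, which increases $\sigma$ only at $w$. If $o(w)=0$, then clearly $\sigma(w)\ge0$. Thus $\sigma\ge0$ and $\|\sigma\|=\|\pi\|$, which gives

$$\sum_{w:\,o(w)>0}\deg(w)\le\|\pi\|/\theta.$$

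Build a new flow with three kinds of edges, omitting zero edges and isolated nodes:

- an edge of value $\pi(v)$ from a new source $v'$ to $v$;
- an edge of value $o(u)\mathbf P(u,v)$ from $u$ to $v$;
- an edge of value $\sigma(w)$ from $w$ to a new sink $w''$.

Conservation holds because $\pi+o\mathbf P=o+\sigma$. Every retained old node has $\sigma>0$, and hence an edge to a sink. No flow enters the set of old nodes unreachable from the new sources. By conservation none leaves it, so this set is empty. We have therefore built a flow.

Its walk follows $\mathbf P$, and stops at each visit to $w$ with probability $\sigma(w)/(\sigma(w)+o(w))$. Let $\mathbf S$ be its kernel. Optional stopping for the bounded harmonic functions $\mathbf K(\cdot,y)$ gives part 1. The column sums of the new matrix are $\pi\mathbf S=\sigma$, which gives part 2.

Finally, each node of $\operatorname{supp}\sigma$ lies in $\operatorname{supp}\pi$ or is an out-neighbor of a node with $o>0$. Counting the three kinds of edges gives part 3. ∎

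### A.4 Proof of Lemma 2.4

Put $\Phi(t)=I(V;X^t)\le L$. Its increments $H(X_{t+1}\mid X^t)-H(X\mid V)$ are nonincreasing, by exchangeability. Hence

$$\Phi(t+n)-\Phi(t)\le nL/t.\tag{2}$$

Assign independent exponential variables $E_a$ of mean one to all $n$-tuples $a$, and set

$$C_n(v)=\arg\min_a E_a/\nu_v^{\otimes n}(a).$$

This has law $\nu_v^{\otimes n}$. Conditioning on the $E_a$ can only reduce $H(X\mid C_n)$, so

$$\mathbb E\,I(X;V\mid C_n)\le H(X_{n+1}\mid X^n)-H(X\mid V)\le L/n.$$

For the second bound, condition on $V$ and $X^t$. Put $p=\nu_V^{\otimes n}$, and let $Q$ be the law of $n$ further draws given $X^t$ alone. Order the tuples by $E_a/Q(a)$, and let $R$ be the rank of $C_n(V)$.

The minimum $\tau=\min_aE_a/p(a)$ has mean one and is independent of the minimizer. Given that the minimizer is $a$ and given $\tau$, every other $E_{a'}$ equals $p(a')\tau$ plus a fresh exponential variable. Thus $a'$ precedes $a$ with probability at most $Q(a')\tau p(a)/Q(a)$. This gives

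$$\mathbb E[R\mid C_n=a]\le1+p(a)/Q(a).$$

Two applications of Jensen's inequality yield

$$\mathbb E\log R\le\sum_ap(a)\log\Big(1+\frac{p(a)}{Q(a)}\Big)\le\mathrm{KL}(p\,\|\,Q)+\log2.$$

Averaged over $V$ and $X^t$, the divergence equals $\Phi(t+n)-\Phi(t)$.

Since $R\le e^{nL}$, comparison with the law proportional to $1/i$ gives $H(R)\le\mathbb E\log R+\log(1+nL)$. The rank, $X^t$ and the variables $E_a$ together determine $C_n(V)$. Now apply (2). ∎

### A.5 Analysis of one stage

For a nonnegative matrix $\mathbf A$, define

$$\mathcal H(\mathbf A)=\sum_{x,v}\mathbf A(x,v)\log\frac{\sum_{x'}\mathbf A(x',v)}{\mathbf A(x,v)},\qquad\Psi(\mathbf A)=2L\|\mathbf A\|-\mathcal H(\mathbf A).$$

Both are homogeneous of degree one. For a probability matrix, $\mathcal H=H(X\mid V)$. Hence $L\|\mathbf A\|\le\Psi(\mathbf A)\le2L\|\mathbf A\|$. Define $\mathbf A_r^\circ$ and $u_r$ by pruning once more.

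**Lemma A.1.** Assume Lemma 3.1 at level $\ell-1$. Then every stage at level $\ell$ is well defined, and

$$\Psi(\mathbf A_{j+1}^\circ)\le\Psi(\mathbf A_j^\circ)-\frac{b\,u_j}{2kn_j}.\tag{3}$$

Its flows have at most $M'=4Me^{84b}$ edges in total. Let $w$ be the width of its plan. After raising the load by at most $2d_he^{b+1}M'q^4+d_hw$, every sample satisfies

$$\mathbb E\|\mathbf A_j^\circ(\widehat{\mathbf S}_{j+1}-\mathbf S_{j+1})\|\le10k\,\varepsilon_{\ell-1}\frac{u_j}{n_j}.\tag{4}$$

*Proof.* The case $u_j=0$ is trivial, so by homogeneity assume $u_j=1$. Write $\mathbf A=\mathbf A_j^\circ$, $\mathbf S=\mathbf S_{j+1}$, $n=n_j$ and $\eta=\varepsilon_{\ell-1}$.

**The choices exist.** We have $\log(2+2qL)\le\log(4qk)+\log b\le2b$. By Lemma 2.4, the three quantities in (1) have expectations at most $3b$, $3b$ and $L/q$. Choose $C_1$ no worse than average. By Markov's inequality, each condition on $C_q$ fails with probability at most $1/3$. So (1) can be met.

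The function $t\log t-t+1$ is nonnegative, and is at least $bt$ when $t>e^{b+1}$. Apply this with $t=\nu_v(x)/\bar\nu_{Z(v)}(x)$ to obtain

$$b\,\|\nu_v^+\|\le\mathrm{KL}(\nu_v\,\|\,\bar\nu_{Z(v)}).$$

Since $Z$ is a function of $V$ that refines $C_q$,

$$\mathbb E\|\nu_V^+\|\le I(X;V\mid Z)/b\le3k/q.\tag{5}$$

The regular nodes therefore have mass at least $2/3$, and one of the two cases applies.

By Lemma 2.3, the flows have at most $2M+2/\theta\le M'$ edges in total. Each has at most $e^L/3^{\ell-1}$ nodes, so the recursive calls are valid.

**Proof of (3).** Draw $W$ from $\mathbf S(V,\cdot)$, independently of the draws of $X$ given $V$. Put

$$\Delta=H(X\mid W)-H(X\mid V)=I(X;V\mid W),\qquad\chi=\Pr(W\text{ is a sink}).$$

We claim that

$$\Delta+\chi L\ge\frac b{kn}.\tag{6}$$

This is immediate if $\chi\ge1/6$, since $k\ge4$. Otherwise, the probability $p$ that $V$ is active and $W$ is not a sink is at least $1/6$.

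Put $\sigma_c=\pi_c\mathbf S$ and $\sigma=\sum_c\sigma_c$. Condition additionally on whether $V$ is active. Lemma 2.3 and the log-sum inequality give

$$H(C\mid W)\ge\sum_{c}\sum_{v\text{ non-sink}}\sigma_c(v)\log\frac{\sigma(v)}{\sigma_c(v)}\ge\sum_{v\text{ non-sink}}\sigma(v)\log\frac{\sigma(v)}{\theta\deg(v)}\ge p\log\frac p{\theta M}\ge14b-1.$$

On the other hand, (1) gives $H(C\mid X^{kn})\le12b$ in both cases. The draws in $X^{kn}$ are independent given $(V,W)$, so

$$H(C\mid W)\le H(C\mid X^{kn})+I(V;X^{kn}\mid W)\le12b+kn\Delta.$$

As $b\ge1$, this proves (6).

Now $\Psi(\mathbf A\mathbf S)=\Psi(\mathbf A)-\Delta$. Zeroing the sink columns lowers $\Psi$ by at least $\chi L$ more.

Suppose that mass $u\le1$ remains, of which mass $t$ is thin. Conditioning on the indicator of thinness shows that removing this mass lowers $\mathcal H$ by at most

$$tL+uH_2(t/u)\le2tL+e^{-L}.$$

Here $H_2$ is binary entropy, and we used $H_2(a)\le aL+\log(1+e^{-L})$. The removal therefore raises $\Psi$ by at most $e^{-L}\le1/(4qk)$. Together with (6), this proves (3).

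**Proof of (4).** Inactive rows are exact, and

$$\big(\mathbf A(\widehat{\mathbf S}-\mathbf S)\big)(x,\cdot)=\sum_c\sum_v\nu_v(x)\,(\widehat{\mathbf J}_c-\mathbf J_c)(v,\cdot).$$

The recursive call for group $c$ guarantees

$$\mathbb E\|\mathbf B^\top(\widehat{\mathbf J}_c-\mathbf J_c)\|\le\eta\|\pi_c\|\qquad\text{if }\kappa(\mathbf B)\le G_{\ell-1}.\tag{7}$$

We bound the contributions of $\nu^-$ and $\nu^+$ separately.

*Case I.* Row $x$ of $\mathbf A_j$ has mass at most $\rho(x)$, so after pruning it has at most $G_\ell$ nonzero entries. Every node with $C_1(v)=x$ lies in its support. Each group therefore meets at most $\sqrt{G_\ell}$ cells, since these cells are large.

On one group, put $\mathbf B(v,x)=\nu_v^-(x)$. Then

$$\kappa(\mathbf B)\le\sum_{z\text{ meeting the group}}\ \sum_xe^{b+1}\bar\nu_z(x)\le e^{b+1}\sqrt{G_\ell}=G_{\ell-1}.$$

By (7), $\nu^-$ contributes at most $\eta$ in total. By unbiasedness, nonnegativity and (5), $\nu^+$ contributes at most $6k/q=6\varepsilon_0\le6\eta$. The sum is at most $10k\eta$.

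*Case II.* Each group has at most $\sqrt{G_\ell}$ nodes, so (7) applies with $\mathbf B=\mathbf I$. All active nodes are regular. Hence $\nu^+$ contributes at most $9k\eta/q$.

For $\nu^-$, apply Lemma 2.2 to the disjoint union of the groups' plans, with

$$\mu=m\sum_c\pi_c,\qquad m=2d_he^{b+1}M'q^4.$$

Use one index for each triple $(c,x,y)$, where $y$ is a sink of the flow of group $c$. For this index take

$$f(v)=\pi_c(v)\nu_v^-(x),\qquad g=\mathbf 1_y,\qquad a=e^{b+1}\bar\nu_c(x)/m,\qquad\beta=1.$$

There are at most $M'$ pairs $(c,y)$, so $\sum a\beta\le e^{b+1}M'/m$. The contribution is at most $q^{-2}\le\eta/q$. The sum is at most $10k\eta/q$, and the added load is as stated. ∎

### A.6 Proof of Lemma 3.1

We use induction on $\ell$, with $\|\mathbf J\|=1$. Put $\beta_y=\max_v\mathbf B(v,y)$. Note that $e^b\ge4qk\ge100$.

**Level zero.** Apply Lemma 2.2 to the source rows of $\mathbf K$, with $\mu$ equal to $m=2G_0/\varepsilon_0^2$ at every source. For each pair $(x,y)$, take $f=\rho(x)\mathbf 1_x$, $a=\rho(x)/m$ and $g=\mathbf B(\cdot,y)$.

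The error is at most $\sqrt{2G_0/m}=\varepsilon_0$. The width is at most $M$, and the load is at most $(m+1)M\le Me^{6b}$.

**Progress at level $\ell\ge1$.** Sum (3), using $0\le\Psi\le2L$. Since $u_j$ is nonincreasing and $n_j\le q$, we obtain

$$\sum_{j<r}\frac{u_j}{n_j}\le4k^2,\qquad u_r\le\frac{4k^2q}r=4k\varepsilon_0\le\frac{\varepsilon_\ell}8.\tag{8}$$

**Error.** Put $\widehat{\mathbf R}_j=\widehat{\mathbf S}_{j+1}\cdots\widehat{\mathbf S}_r\widehat{\mathbf K}$. It has mean $\mathbf K$, and its sink rows are exact. Let $\mathbf A_j^{\rm thin}$ be the thin part removed from $\mathbf A_j$.

Since $\mathbf A_j^\circ\mathbf K=\mathbf A_{j+1}\mathbf K$, telescoping gives

$$\widehat{\mathbf J}-\mathbf J=\sum_{j=0}^r\mathbf A_j^{\rm thin}(\widehat{\mathbf R}_j-\mathbf K)+\sum_{j=0}^{r-1}\mathbf A_j^\circ(\widehat{\mathbf S}_{j+1}-\mathbf S_{j+1})\widehat{\mathbf R}_{j+1}+\mathbf A_r^\circ(\widehat{\mathbf K}-\mathbf K).$$

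Multiply by $\mathbf B$ and bound the three terms.

*First term.* For each $j$, apply Lemma 2.2 to the full list of factors of $\mathbf S_{j+1}\cdots\mathbf S_r\mathbf K$. Let $\mu$ equal $m'=32d_h(r+1)^2q^2$ at every node. For each $(x,y)$, take

$$f=\mathbf A_j^{\rm thin}(x,\cdot),\qquad a=\frac{\rho(x)}{G_\ell m'},\qquad g=\mathbf B(\cdot,y).$$

Then $\sum a\beta_y\le1/m'$. The total contribution is at most $(r+1)\sqrt{2d_h/m'}=1/(4q)\le\varepsilon_\ell/4$.

*Second term.* The matrix $\widehat{\mathbf R}_{j+1}\mathbf B$ is nonnegative, is independent of $\widehat{\mathbf S}_{j+1}$, and has expected row sums at most one. Multiplying by it cannot increase the expected norm. By (4) and (8), this term contributes at most $40k^3\varepsilon_{\ell-1}=\varepsilon_\ell/2$.

*Third term.* It contributes at most $2u_r\le\varepsilon_\ell/4$.

The three bounds add up to $\varepsilon_\ell$.

**Resources.** The degree is $rd_{\ell-1}+1$. The input has at most $2M$ nodes, so the width $w$ is at most

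$$M'e^{85b(\ell-1)}+2M\le Me^{85b\ell}.$$

The recursive plans contribute load at most $\ell d_hM'e^{85b(\ell-1)+6b}\le\ell d_hMe^{85b\ell+6b}$. The identity rows, Lemma A.1 and the $r+1$ applications of Lemma 2.2 add at most

$$2M+2d_he^{b+1}M'q^4+d_hw+(r+1)(2Mm'+d_hw).$$

Since $q\le e^b$ and $r+1\le e^{2b}$, this is at most $d_hMe^{85b\ell+6b}$. ∎

### A.7 Proof of Theorem 3.2

Let $h\ge2$ be the least integer with $91h/2^h\le\delta/2$. Set

$$\varepsilon_h=1/\lceil12/\varepsilon\rceil,\qquad b=\frac{\log(2\cdot3^hN)}{k}+\log(4qk).$$

Then $h=O(\log(1/\delta))$ and $\log q=O(h^2+\log(1/\varepsilon))$.

For a nonempty set $U$ of rows, take the flow of the walk started uniformly on $U$. It has at most $2N\le e^L/3^h$ nodes, $2M$ edges and $N\le G_h$ sinks.

Apply Lemma 3.1 at level $h$ with $\mathbf B=\mathbf I$, and sample with $p'_e=p_e$. These probabilities are positive, because Lemma 2.2 was applied to every factor. Multiplying by $|U|$ gives an unbiased estimate of the rows in $U$, with average expected row error at most $\varepsilon/12$.

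Its degree is $d_h\le(r+1)^h=q^{O(h)}$. Its expected size is at most

$$2M(h+1)d_h^2e^{91bh}\le q^{O(h)}MN^{\delta/2}.$$

**(b)** At least half of the rows in $U$ have expected error at most $\varepsilon/6$. Retain these rows, and repeat independently on the others. Starting from all rows, this takes at most $1+\log_2N=O(N^{\delta/2}/\delta)$ rounds.

Place the resulting products side by side, with disjoint input rows and common output columns. This preserves the degree and unbiasedness. The claimed bounds follow, since $q^{O(h)}\le\Gamma$ for large $c_0$.

**(a)** In each round, Markov's inequality gives a sample whose size is at most three times its expectation and whose average row error is at most $\varepsilon/4$. At least half of its rows have error at most $\varepsilon/2$. Retain these, repeat, and combine as above.

Normalizing the rows at most doubles their errors. Passing to stochastic form adds no nonzero entries. ∎

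### A.8 Proof of Corollary 3.3

We approximate $\mathbf K_\alpha$ by an absorbing walk. Put $s=\lceil\log_2(\Omega/\varepsilon)\rceil$.

**The walk changes slowly with its length.** Fix $x$ and a function $f$ with $|f|\le1$, and let $a_j=(\mathbf P^{2j}f)(x)$. All stationary probabilities are at least $1/\Omega$. The spectral theorem and Cauchy–Schwarz give $a_j=g(j)$ for $j\ge1$, where

$$g(z)=\sum_ic_i\lambda_i^z,\qquad 0<\lambda_i\le1,\qquad\sum_i|c_i|\le\sqrt\Omega.$$

Thus $|g|\le\sqrt\Omega$ when $\operatorname{Re}z\ge0$.

Let $j\ge4s^2$, and let $p$ be the degree-$s$ Taylor polynomial of $g$ at $j$. Cauchy's estimates give $|g-p|\le\sqrt\Omega\,2^{-s}\le\varepsilon$ on $[j/2,3j/2]$. In particular, $|p|\le2$ at the integers of this interval.

Let $m$ be the maximum of $|p|$ on the interval. Markov's inequality for polynomials gives $|p'|\le2s^2m/j$ there. Hence $m\le2+m/2$, so $m\le4$. Taking the supremum over $f$ gives

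$$\|(\mathbf P^{2i}-\mathbf P^{2j})(x,\cdot)\|\le8s^2|i-j|/j+2\varepsilon.\tag{9}$$

For $|i-j|>j/2$ the same bound is trivial. Multiplication by $\mathbf P$ extends it to odd powers.

**Very long walks can be truncated.** Each nonzero transition of $\mathbf P^2$ carries stationary flow at least $\Omega^{-2}$. Cheeger's inequality, applied on each component, bounds its eigenvalues other than one by $1-\Omega^{-4}/2$. Replacing every $j>j_*=\lceil2\Omega^4s\rceil$ by $j_*$ therefore costs at most $\varepsilon$ per row.

**A small counter generates the length.** Write each truncated length as $2j$ or $2j+1$, and keep its parity. Put $R=\lceil s^4/\varepsilon^2\rceil\ge4s^2$, and leave $j$ unchanged if $j<R$.

Otherwise round $j$ down to a number $j'=R(1+R^{-1/2})^a$, with $a$ a nonnegative integer. Replace $j$ by a sum $i$ of $R$ independent geometric variables on $\{0,1,\dots\}$, each of mean $j'/R$. Then

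$$\mathbb E|i-j|\le j/\sqrt R+\sqrt{j'+j'^2/R}\le3j/\sqrt R.$$

By (9), the total change in each row is at most $27\varepsilon$.

The new length distribution is a mixture of $O(R+\sqrt R\log j_*)$ distributions, each generated by a counter with $O(R)$ states and transitions. Running the counter alongside $\mathbf P$ gives an absorbing walk with $N(s/\varepsilon)^{O(1)}$ states and $M(s/\varepsilon)^{O(1)}$ transitions. Apply Theorem 3.2(a), rescale $\varepsilon$, and enlarge $c_0$. ∎

### A.9 Proof of Theorem 3.4

**The graphs.** Lubotzky, Phillips and Sarnak (1988) construct infinitely many $6$-regular graphs whose adjacency matrix $\mathbf A$ has norm at most $2\sqrt5$ on $\mathbf 1^\perp$. We decompose the walk as in Lubetzky and Peres (2016).

Let $\mathbf T_i$ count non-backtracking walks of length $i$, with $\mathbf T_0=\mathbf I$. Its row sums are $D_0=1$ and $D_i=6\cdot5^{i-1}$ for $i\ge1$. In terms of Chebyshev polynomials of the second kind, with $U_{-1}=0$,

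$$\mathbf T_i=5^{i/2}(U_i-U_{i-2}/5)\big(\mathbf A/(2\sqrt5)\big)\qquad(i\ge1).$$

Its operator norm on $\mathbf 1^\perp$ is therefore at most $2(i+1)5^{i/2}$.

Put $R=\lfloor\log_5(N/\log N)\rfloor$ and $t=\frac32(R-R^{2/3})$. Lifting the walk to the $6$-regular tree gives

$$\mathbf K=e^{-t(\mathbf I-\mathbf P)}=\sum_ip_i\mathbf T_i/D_i,$$

where $p$ is the law of its distance from the root. That distance is $2t/3$ with fluctuations of order $\sqrt t$. So $p$ gives mass $1-o(1)$ to $[R-2R^{2/3},R]$.

For $i$ in this range, $\mathbf T_i/D_i$ has Frobenius norm $N^{o(1)}$. Fix $\gamma\in(0,1)$, and let $\mathcal E$ be the set of pairs at distance at most $R$. Under the probability measure $\mathbf K/N$:

- $\mathcal E$ has mass $1-o(1)$;
- by Cauchy–Schwarz, every set of $O(N^{2-\gamma})$ pairs has mass $o(1)$.

**An estimate for product measures.** Uniformly over probability vectors $\alpha,\beta$, we claim that

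$$\sum_{\substack{(x,y)\in\mathcal E\\ \alpha(x)\beta(y)<N^{-1-\gamma}}}\alpha(x)\beta(y)=o(1).\tag{10}$$

The matrix $\mathbf T=\sum_{i\le R}\mathbf T_i$ dominates the indicator of $\mathcal E$. For nonnegative vectors $f,g$, the bounds above give

$$f^\top\mathbf Tg\le\frac{2\|f\|\,\|g\|}{\log N}+O(\sqrt N\log N)\,\|f\|_2\|g\|_2.$$

For each integer $0\le a\le2\log_2N$, let $f$ be $\alpha$ restricted to its values in $(2^{-a-1},2^{-a}]$. Let $g$ be $\beta$ restricted to its values below $2^{a+1}N^{-1-\gamma}$. Then $\|f\|_2^2\|g\|_2^2\le2N^{-1-\gamma}$.

Summing over $a$ gives $O(1/\log N+N^{-\gamma/2}\log^2N)$. The remaining values of $\alpha$ have mass at most $1/N$. This proves (10).

**Small factorizations miss the kernel.** Suppose that $\widehat{\mathbf K}=\mathbf X_1\cdots\mathbf X_d$ has error at most $N/2$ and size at most $N^{1+1/d-3\gamma}$. Then $N/2\le\|\widehat{\mathbf K}\|\le3N/2$.

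Draw an index path $(Z_0,\dots,Z_d)$ with probability proportional to its weight, treating indices in different layers as distinct. Given $Z_i=z$, the endpoints are independent. Denote their laws by $\alpha_z$ and $\beta_z$.

Obtain $\mathcal E'$ from $\mathcal E$ by removing two kinds of pairs $(x,y)$:

1. those with $\alpha_y(x)>N^{-1+\gamma}$, where $y$ is viewed in the last layer;
2. those with $\alpha_z(x)\beta_{z'}(y)\ge N^{-1-\gamma+(1-\gamma)/d}$ for some entry $(z,z')$ used by a path of positive weight.

Each rule removes at most $N^{2-\gamma}$ pairs. Hence $\mathcal E'$ has mass $1-o(1)$ under $\mathbf K/N$.

Consider a path with endpoints $(x,y)\in\mathcal E'$. We have $\alpha_{Z_0}(x)=1$ and $\alpha_{Z_d}(x)\le N^{-1+\gamma}$. Thus some $i$ satisfies

$$\alpha_{Z_{i-1}}(x)\ge N^{(1-\gamma)/d}\alpha_{Z_i}(x).$$

Since the pair survived the second rule, $\alpha_{Z_i}(x)\beta_{Z_i}(y)<N^{-1-\gamma}$.

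By (10) and a union bound over $i$, such paths have probability $o(1)$. So $\widehat{\mathbf K}$ has mass $o(N)$ on $\mathcal E'$, while $\mathbf K$ has mass $(1-o(1))N$ there. This contradicts the error bound. Since $\gamma$ was arbitrary, the theorem follows. ∎
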